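\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Explaining, Sharply Bounding and Preventing\\ Q-Value Divergence under LayerNorm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LayerNorm is a standard remedy for Q-value divergence in offline reinforcement learning. Its effect is usually explained by a bound on the neural tangent kernel, but a bounded kernel does not prevent divergence. We analyze the nonlinear training dynamics instead. We consider finite-width critics whose head follows a LayerNorm, and whose features below that layer stay linearly independent on the dataset. We assume nothing about coverage, realizability, initialization or the discount factor. With a target network and no regularization, the Q-values grow at most like $\sqrt n$ after $n$ target updates, even when the linearized network diverges exponentially. This rate is sharp. On a dataset of eight transitions the targets oscillate, and each oscillation adds a definite amount to the squared norm of the head. On the same dataset, removing the target network gives exponential divergence, which persists under small weight decay. With a target network, \emph{any} positive weight decay makes the Q-values bounded, and asymptotically confines them to the true value range $\pm R/(1-\gamma)$ on all inputs. These statements are for exact normalization. With the usual stability constant $\eps>0$, growth is still polynomial without weight decay, and the Q-values are still bounded with it.
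\end{abstract}

\section{Introduction}

An offline critic is trained on its own predictions at actions that the dataset never corrects. This feedback can send the predictions to infinity. Yue et al.~\cite{yue} call it \emph{self-excitation} and detect it by an eigenvalue, SEEM, built from the neural tangent kernel (NTK). They found that LayerNorm~\cite{ba} removes the divergence in practice, and that in two online tasks it can even replace the target network. They offered an intuitive explanation: LayerNorm bounds the kernel between data points and distant inputs. They left the role of target networks for future work.

We ask: \textbf{\emph{does LayerNorm really prevent divergence, and by what mechanism?}} Two obstacles have stood in the way of an answer.

\textbf{Bounded features do not give bounded values.} After normalization, $|Q|$ is at most the norm of the head~\cite{ball}. But the head is trained too, and linear TD learning can diverge with bounded features~\cite{baird}. An argument that freezes the kernel inherits this problem.

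\textbf{Large penalties hide the mechanism.} The closest stability theorem for LayerNorm critics~\cite{gallici} uses an $\ell^2$ coefficient on the head larger than $\gamma^2/4$, for features of unit norm. A penalty of this size is comparable to the curvature of the TD loss, and can bias the values substantially~\cite{manek}.

We show that stability comes from the \emph{motion} of the normalized features. Our contributions are as follows.

\begin{itemize}
\item \textbf{Explanation.} When the head is large and growing, the hidden layers must be removing the TD error at a rate proportional to the squared norm of the head. So they absorb each change of the targets before the head can follow it.
\item \textbf{Sharp rates.} With a target network, the worst-case growth is exactly of order $\sqrt n$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Without one it is exponential (Theorem~\ref{thm:lower}).
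\item \textbf{Guarantee.} LayerNorm, a target network and arbitrarily small weight decay together prevent divergence from every initialization (Theorem~\ref{thm:decay}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Worst-case size of $Q$ at time $t$, for exact LayerNorm and under Assumption~\ref{ass:rank}.}
\begin{tabular}{lcc}
\toprule
 & no weight decay & small weight decay\\
\midrule
no target network & $e^{\Theta(t)}$ & $e^{\Theta(t)}$\\
target network, any period & $\Theta(\sqrt t)$ & at most $R/(1-\gamma)+o(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\textbf{Notation.} The dataset is a finite set of transitions with rewards in $[-R,R]$. The action set is compact, the discount is $\gamma\in(0,1)$, and $V=R/(1-\gamma)$. Let $x_1,\dots,x_M$ be the distinct state-action pairs in the dataset, with frequencies $p_i$. Write $p=\min_ip_i$ and $\E[z_i]=\sum_ip_iz_i$. The norm $|\cdot|$ is Euclidean or Frobenius. Let $(\cT Q)_i$ be the average, over the transitions leaving $x_i$, of the reward plus $\gamma\max_{a'}Q(s',a')$. Then
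\begin{equation}\label{eq:bellman}
\|\cT Q\|_\infty\le R+\gamma\sup_x|Q(x)|.
\end{equation}

\textbf{The critic.} We study
\begin{equation}\label{eq:critic}
Q_\theta(x)=\ip{w}{N(W\psi_\vartheta(x))}+b,\qquad N(h)=\frac{h}{\sqrt{|h|^2+\eps}},\qquad 0\le\eps\le1 .
\end{equation}
The \emph{trunk} $\psi_\vartheta$ is any smooth network with $|\psi_\vartheta(x)|\le B$, for example a deep MLP with its own normalization layers. The head $w$ and the columns of $W$ lie in a Euclidean space $H$. For LayerNorm on $m$ units, $H$ is the space of centered vectors in $\R^m$, since only the centered parts of $w$ and $W$ affect the output or receive a gradient. The usual factor $\sqrt m$ is absorbed by rescaling the parameters and time. Taking $H=\R^m$ gives RMSNorm and the output normalization of~\cite{hussing}. The case $\eps=0$ is the definition of LayerNorm used in~\cite{yue}. Put
\[
r=|w|,\qquad S=|w|+|b|,\qquad\text{so that}\qquad \sup_x|Q_\theta(x)|\le S .
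\]

\textbf{Training.} As in~\cite{yue}, the learning rate is infinitesimal. Given targets $y\in\R^M$, let $\delta_i=y_i-Q_\theta(x_i)$ and $L=\frac12\E[\delta_i^2]$. All parameters are trained, and weight decay $\lambda\ge0$ acts on the last two layers:
\begin{equation}\label{eq:flow}
\tfrac{d}{dt}(w,b,W)=-\nabla_{w,b,W}L-\lambda\,(w,b,W),\qquad \dot\vartheta=-\nabla_\vartheta L .
\end{equation}
No gradient passes through $y$. We consider three rules for the targets, where $T>0$ is arbitrary.
\begin{itemize}
\item[(P)] Periodic target network: $y(t)=\cT Q_{\theta(nT)}$ for $nT\le t<(n+1)T$.
\item[(A)] Moving average of the target values: $\dot y=(\cT Q_\theta-y)/T$, with $y(0)=\cT Q_{\theta(0)}$.
\item[(N)] No target network: $y(t)=\cT Q_{\theta(t)}$.
\end{itemize}
For $\eps>0$, solutions under (P) and (A) exist for all time (Lemma~\ref{lem:energy}). For $\eps=0$ the network is singular where the input of $N$ vanishes, and our upper bounds hold as long as the flow is defined.

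\textbf{Feature rank.} Let $\kappa(t)$ be the smallest eigenvalue of the $M\times M$ matrix with entries $\sqrt{p_ip_j}\,\ip{\psi_\vartheta(x_i)}{\psi_\vartheta(x_j)}$ at time $t$.

\begin{assumption}[No rank collapse]\label{ass:rank}
There is $\kappa>0$ with $\kappa(t)\ge\kappa$ on the time interval considered.
\end{assumption}

The features may move arbitrarily far, and $\kappa$ may be arbitrarily small. The assumption can also be enforced by design on any dataset. Append to the trunk $M$ frozen coordinates $\cos(\ip{\omega}{x}+\beta)$, with independent Gaussian $(\omega,\beta)$. As functions of $(\omega,\beta)$, their values at $x_1,\dots,x_M$ are analytic and linearly independent. So their Gram matrix is almost surely positive definite, and the trained coordinates only add a positive semidefinite matrix to it.

\section{Theoretical Analysis}

In this section the critic has no output bias, so $S=r$. Complete proofs are in Appendix~\ref{app:proofs}.

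\subsection{The Square-Root Law}

\begin{theorem}\label{thm:upper}
Let $\lambda=0$, use rule (P) or (A), and let Assumption~\ref{ass:rank} hold on $[0,t]$. Put $n=\lceil t/T\rceil$, and let $\bar\rho$ bound $(|W\psi_\vartheta(x_i)|^2+\eps)^{1/2}$ on $[0,t]$ for all $i$. Then
\begin{equation}\label{eq:sqrt}
\sup_x|Q_{\theta(t)}(x)|\le r(t)\le\max\Big\{2r(0),\ 2V,\ \frac{56\,\bar\rho\,\sqrt n}{(1-\gamma)^{3/2}\,\kappa^{1/2}\,p^{1/4}}\Big\}.
\end{equation}
If $\eps=0$, one can take $\bar\rho=B|W(0)|$. For every $\eps\in[0,1]$ and $t>0$,
\begin{equation}\label{eq:poly}
r(t)\le C\big(\sqrt n+\sqrt\eps\,n^3\big),
\end{equation}
where $C$ does not depend on $t$ or $\eps$.
\end{theorem}

The bound does not depend on the next states or the greedy actions. For $\eps=0$ it depends on the period only through the number of updates. It therefore covers both frequent updates and fitted Q-iteration with arbitrarily long inner loops.

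\subsection{Sharpness and the Role of the Target Network}

\begin{theorem}\label{thm:lower}
Let $\gamma\in(4/5,1)$, $\eps=0$ and $\dim H\ge2$, and let the trunk be the identity. There is a dataset of eight transitions, with one action and zero rewards, that satisfies Assumption~\ref{ass:rank} with $\kappa=1/16$ and has the following properties.
\begin{enumerate}
\item[(i)] Under (P) with $\lambda=0$, for every $T>0$ there are an initialization and $c>0$ such that $\max_iQ_{\theta(t)}(x_i)\ge c\sqrt{1+t/T}$ for all $t\ge0$.
\item[(ii)] Under (N), there are an initialization and $c>0$ such that $\max_iQ_{\theta(t)}(x_i)\ge c\,e^{(c-\lambda)t}$ for all $t\ge0$ and all $\lambda\ge0$.
\end{enumerate}
These solutions exist for all time.
\end{theorem}

The true value function in this example is zero. Part (i) shows that the exponent $1/2$ cannot be improved. Part (ii) shows that LayerNorm cannot replace the target network in the worst case.

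\subsection{Discussions}

\textbf{Why the growth is slow.} The gradient of $Q$ with respect to the hidden layers is proportional to $r$. They therefore fit a new target in time of order $r^{-2}$. During that time $r$ changes at speed $O(r)$, so $r^2$ changes by $O(1)$ per update. This reasoning fails for a sample whose normalized feature points almost along $\pm w$, because its hidden gradient vanishes. But such a sample predicts almost $\pm r$, while no target exceeds about $\gamma r+R$ in size. So it pulls the head \emph{down}. The proof balances these two effects.

\textbf{Why the growth does not stop.} The gradient fields of two correlated samples do not commute. When their normalized predictions travel around a loop, $r^2$ changes in proportion to the enclosed area. In Theorem~\ref{thm:lower}, bootstrapping itself drives such a loop forever. A target network allows a bounded number of loops per unit time, so $r^2$ grows linearly. Without it the loop frequency is proportional to $r^2$, so $r^2$ grows exponentially. The normalized predictions never settle, unlike in the steady divergence that~\cite{yue} observed for unnormalized networks.

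\textbf{Relation to SEEM and the linear setting.} The stabilization cannot be seen in a frozen kernel. In Proposition~\ref{prop:seem}, the initial SEEM is arbitrarily large and the linearized critic diverges exponentially. The actual critic obeys~\eqref{eq:sqrt} with constants that do not depend on SEEM.

\textbf{Divergence forces rank collapse.} Bootstrapping has long been linked to loss of feature rank~\cite{kumar,dr3}. Reading~\eqref{eq:sqrt} backwards gives a statement that needs no rank assumption. Let $\eps=\lambda=0$, and suppose $r(t)>2\max\{r(0),V\}$ under (P) or (A). Then
\[
\min_{t'\le t}\kappa(t')\le\frac{56^2B^2|W(0)|^2\,n}{(1-\gamma)^3\sqrt p\;r(t)^2}.
\]
Thus exponential divergence requires exponentially fast collapse of the trunk features.

\textbf{The position of LayerNorm matters.} In~\eqref{eq:critic} the head directly follows the normalization. The experiments of~\cite{yue} place a ReLU between the two. Proposition~\ref{prop:relu} shows that this order allows exponential divergence, even with orthonormal inputs, a target network and weight decay.

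\section{Removing the Remaining Growth by Weight Decay}

Weight decay can stop exponential growth only if its coefficient exceeds the growth rate. Theorem~\ref{thm:upper} suggests that with LayerNorm and a target network, any positive coefficient should be enough. This is true, and we now allow an output bias.

\begin{theorem}\label{thm:decay}
Let $\lambda>0$ and $\eps\in[0,1]$, use rule (P) or (A), and let Assumption~\ref{ass:rank} hold. For every initialization, $w$, $b$ and $W$ stay bounded. If the solution exists for all time, as it always does for $\eps>0$, then
\begin{gather}
\limsup_{t\to\infty}\ \sup_x|Q_{\theta(t)}(x)|\le\frac{R}{1-\gamma}+C\eps^{1/12},\label{eq:range}\\
\limsup_{t\to\infty}\int_t^{t+T}\E\Big[\delta_i^2\,\big(r-|Q_\theta(x_i)-b|\big)^2\Big]\,dt'\le C\eps^{1/3}.\label{eq:fit}
\end{gather}
The constant $C$ depends only on $R,\gamma,B,\kappa,\lambda,T$.
\end{theorem}

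The algorithm is never told $R/(1-\gamma)$, and nothing is clipped or projected. Inequality~\eqref{eq:fit} says where the bias of weight decay goes. For $\eps=0$, the TD error vanishes asymptotically, in time average, on samples whose predictions stay away from the ends of the critic's range $[b-r,b+r]$. A ridge penalty on frozen features, in contrast, generally biases every prediction.

Boundedness also holds for finite steps and for the usual exponential moving average (EMA) of the parameters.

\begin{corollary}\label{cor:practice}
Let $\eps,\lambda>0$, let the trunk be frozen and satisfy Assumption~\ref{ass:rank}, and fix an initialization.
\begin{enumerate}
\item[(i)] Let $y=\cT Q_{\bar\theta}$, where $\dot{\bar\theta}=\beta(\theta-\bar\theta)$ and $\bar\theta(0)=\theta(0)$. For all small enough $\beta>0$, the conclusions of Theorem~\ref{thm:decay} hold with $T=1$.
\item[(ii)] Gradient descent with step $T/J$ and a target update every $J$ steps has bounded iterates for all large enough $J$.
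\end{enumerate}
\end{corollary}

\section{Conclusion and Limitations}

For a critic that ends in LayerNorm and keeps its feature rank, each of the three standard stabilizers has a separate job. Normalization makes the features faster than the head. The target network limits how often the features can be driven around a loop. Weight decay removes the slow growth that remains.

We prove stability, not convergence or the quality of the greedy policy. Assumption~\ref{ass:rank} requires at least $M$ trunk features, and we do not prove that a plain, fully trained MLP preserves it. The constants are not useful at practical dataset sizes. The lower bounds use $\eps=0$ and specially chosen initializations, and we do not claim that the $\eps$-dependent terms in the upper bounds are sharp. Minibatch noise, Adam and trainable LayerNorm gains are not covered.

\appendix

\section{Related Works}

\textbf{Normalization and value divergence.} Kernel descriptions of divergence appear in~\cite{achiam,yue}, and~\cite{adamo} treats Adam through a frozen linearization. Ball et al.~\cite{ball} observed that LayerNorm bounds $|Q|$ by the norm of the head. Hussing et al.~\cite{hussing} showed empirically that normalizing the last features mitigates divergence. Ziomek et al.~\cite{ziomek} prove bounded extrapolation for supervised learning at infinite width. Brandfonbrener and Bruna~\cite{bruna} control nonlinear TD learning through homogeneity, for on-policy data.

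The closest work is by Gallici et al.~\cite{gallici}. They need no target network or rank condition, and they conclude convergence. In return they assume a compact parameter set, a sufficiently large width, and a head penalty above a fixed threshold. We derive boundedness at finite width for every positive penalty, and we determine the growth rate when there is none.

\textbf{Target networks and stable approximation.} For linear critics, target networks give stability when combined with projections and enough ridge regularization~\cite{zhang}, with truncation~\cite{chen}, or with conditions on the extrapolation matrix or a joint spectral radius~\cite{che,lee}. Che et al.~\cite{che} also use over-parameterization. Their condition limits extrapolation to unseen inputs, and it fails for the linearized critic in Proposition~\ref{prop:seem}. Another approach makes the approximator nonexpansive by design~\cite{gordon,wang}.

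\textbf{Tools.} Norm conservation in scale-invariant layers, and the equivalence between weight decay and a growing learning rate, are known~\cite{arora,liarora,lyle}. The proof of Theorem~\ref{thm:upper} adapts the length estimate under a Polyak--\L{}ojasiewicz inequality~\cite{polyak}. Here that inequality is only available at times when the head grows. The area rule in the proof of Theorem~\ref{thm:lower} is classical in nonholonomic control~\cite{murray}. Lie brackets of gradient fields are used in~\cite{commuting,marcotte} to study implicit bias and conservation laws.

\section{Proof of Main Theorems}\label{app:proofs}

We begin with three lemmas. Write $\psi_i=\psi_\vartheta(x_i)$ and $Q_i=Q_\theta(x_i)$, and put
\[
h_i=W\psi_i,\qquad \rho_i=\sqrt{|h_i|^2+\eps},\qquad \phi_i=h_i/\rho_i,\qquad e=w/r,\qquad g_i=\ip{e}{\phi_i}.
\]
We set $e=0$ if $w=0$. Thus $Q_i=rg_i+b$ and $|g_i|\le1$. Let $\rho=\max_i\rho_i$, so $\rho^2\le B^2|W|^2+\eps$. The Jacobian of $N$ at $h_i$ is $(I-\phi_i\phi_i^\top)/\rho_i$. Hence
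\[
-\nabla_WL=\E[v_i\psi_i^\top],\qquad v_i=\delta_i(I-\phi_i\phi_i^\top)w/\rho_i .
\]
Let $G=-\nabla_WL$. Applying Assumption~\ref{ass:rank} to each row of $G$ gives
\begin{equation}\label{eq:rank}
|G|^2\ge\kappa\,\E|v_i|^2 .
\end{equation}
Differential inequalities below hold for almost every $t$.

\begin{lemma}\label{lem:geom}
For each sample,
\[
|\delta_i|\,r\,(1-g_i^2)\le\rho_i|v_i|,\qquad \ip{v_i}{h_i}=\delta_irg_i\,\frac{\eps}{\rho_i^2},\qquad |\ip{v_i}{h_i}|^3\le\eps|\delta_i|\,r\,|v_i|^2 .
\]
\end{lemma}

\begin{proof}
The first claim follows from $\ip{v_i}{e}=\delta_ir(1-g_i^2)/\rho_i$. The second follows from $1-|\phi_i|^2=\eps/\rho_i^2$. Since $1-g_i^2\ge\eps/\rho_i^2$, the first claim gives $|v_i|\ge|\delta_i|r\eps/\rho_i^3$. Therefore
\[
|\ip{v_i}{h_i}|^3\le(|\delta_i|r\eps/\rho_i^2)^3=\eps|\delta_i|r\,(|\delta_i|r\eps/\rho_i^3)^2\le\eps|\delta_i|r|v_i|^2.\qedhere
\]
\end{proof}

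Call a time interval \emph{$\Lambda$-tame} if $\Lambda\ge V$ and the following hold on it:
\begin{itemize}
\item $S\le\Lambda$ and $\|y\|_\infty\le R+\gamma\Lambda$;
\item on every subinterval $(t,t']$ of length at most $T$, the total variation of $y$ in the norm $\|\cdot\|_\infty$ is at most $2\Lambda$.
\end{itemize}
Since $R+\gamma\Lambda\le\Lambda$, we have $|\delta_i|\le2\Lambda$ on such an interval. By~\eqref{eq:bellman}, rules (P) and (A) have two properties.
\begin{itemize}
\item[(T1)] The interval $[0,t]$ is $\Lambda$-tame for $\Lambda=\max\{V,\sup_{[0,t]}S\}$.
\item[(T2)] If $\Lambda>\max\{V,\limsup S\}$, then some interval $[t_0,\infty)$ is $\Lambda$-tame.
\end{itemize}
Indeed, under (P) each such subinterval contains at most one jump. Under (A), $y$ is an exponentially weighted average of past values of $\cT Q_\theta$, and $\|\dot y\|_\infty\le2\Lambda/T$.

\begin{lemma}\label{lem:energy}
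On a $\Lambda$-tame interval $I$ of length at most $T$,
\begin{equation}\label{eq:energy}
\int_I|G|^2\,dt\le(6+4\lambda T)\Lambda^2,\qquad
\frac{d}{dt}|W|^2\le2\Big(\frac{2\eps\Lambda^2|G|^2}{\kappa}\Big)^{1/3}-2\lambda|W|^2 .
\end{equation}
If $\eps>0$, solutions under (P) and (A) exist for all time.
\end{lemma}

\begin{proof}
Between jumps of $y$,
\[
\dot L=-|\nabla_\theta L|^2+\lambda\E[\delta_iQ_i]+\lambda\E\ip{v_i}{h_i}+\E[\delta_i\dot y_i].
\]
Each of the two middle terms is at most $2\lambda\Lambda^2$. Changes of $y$, including jumps, add at most $2\Lambda\cdot2\Lambda$ to $L$. Also $0\le L\le2\Lambda^2$. So $\int_I|\nabla_\theta L|^2\le(6+4\lambda T)\Lambda^2$, which gives the first bound.

Next, $\frac{d}{dt}|W|^2=2\E\ip{v_i}{h_i}-2\lambda|W|^2$. Lemma~\ref{lem:geom}, Jensen's inequality and~\eqref{eq:rank} give the second bound.

For $\eps>0$ the vector field is locally Lipschitz. Since $\dot S\le2\|\delta\|_\infty$, (T1) shows that $S$ grows at most exponentially. The bound on $\int|\nabla_\theta L|^2$ then keeps all parameters finite on bounded time intervals.
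\end{proof}

The next lemma says that the range of the critic can grow beyond the range of its targets only while the hidden gradient is large.

\begin{lemma}\label{lem:overshoot}
If $\|y\|_\infty\le Y<S$, then $(S-Y)(\dot S+\lambda S)\le\rho|G|/\sqrt\kappa$.
\end{lemma}

\begin{proof}
Let $\sigma=\operatorname{sign}b$, with $\sigma=0$ if $b=0$. For almost every $t$,
\[
\dot S+\lambda S=\E[\delta_i(g_i+\sigma)].
\]
Consider a positive term. By the symmetry $(w,b,y)\mapsto(-w,-b,-y)$ we may assume $\delta_i>0$ and $g_i+\sigma>0$. Then $\sigma\ge0$, so $b=|b|$, and
\[
r(1-g_i)=S-Q_i>S-y_i\ge S-Y.
\]
Hence $(S-Y)\delta_i(g_i+\sigma)\le\delta_ir(1-g_i)(1+g_i)\le\rho|v_i|$ by Lemma~\ref{lem:geom}. Average over $i$ and use~\eqref{eq:rank}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\Lambda=\max\{V,\sup_{[0,t]}r\}$. We bound $\Lambda$ by the right side of~\eqref{eq:sqrt}, so we may assume $\Lambda>2\max\{V,r(0)\}$. Put $\zeta=(1-\gamma)\Lambda/8$. On $[0,t]$,
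\[
\|y\|_\infty\le R+\gamma\Lambda\le\Lambda-4\zeta .
\]
Choose $t_1\le t$ with $r(t_1)=\Lambda$, and let $t_0$ be the last earlier time at which $r=\Lambda-2\zeta$. Then $r\ge\Lambda-2\zeta$ on $[t_0,t_1]$.

Fix a time in $[t_0,t_1]$, and call sample $i$ \emph{saturated} if $|Q_i|>r-\zeta$. A saturated sample has $|Q_i|>|y_i|$ and $|g_i|\ge1/2$, so $\delta_ig_i\le-|\delta_i|/2$. An unsaturated sample has $r(1-g_i^2)\ge r-|Q_i|\ge\zeta$, so $|v_i|\ge\zeta|\delta_i|/\bar\rho$ by Lemma~\ref{lem:geom}. Put
\[
A^2=\E[\delta_i^2\mathbf 1_{\text{unsaturated}}],\qquad D=\E[|\delta_i|\mathbf 1_{\text{saturated}}],\qquad \ell^2=\E[\delta_i^2].
\]
The two observations, \eqref{eq:rank} and $p_i\ge p$ give
\[
\dot r=\E[\delta_ig_i]\le A-\frac D2,\qquad |G|^2\ge\frac{\kappa\zeta^2A^2}{\bar\rho^2},\qquad \ell\le A+\frac{D}{\sqrt p}.
\]
If $\dot r>0$, then $D<2A$, and so $\ell\le3A/\sqrt p$. Using $\dot r\le A=A^2/A$, we obtain
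\begin{equation}\label{eq:key}
\dot r\le\frac{3\bar\rho^2}{\kappa\zeta^2\sqrt p}\cdot\frac{|G|^2}{\ell}\qquad\text{on }[t_0,t_1].
\end{equation}
This is trivial when $\dot r\le0$. If $\ell=0$, then $G=0$ and we read the quotient as $0$.

Since $L=\ell^2/2$, between jumps we have $\dot\ell\le-|G|^2/\ell+\|\dot y\|_\infty$. A jump of $y$ raises $\ell$ by at most its size. By (T1),
\[
\int_0^t\frac{|G|^2}{\ell}\,dt'\le2\Lambda+2\Lambda n\le4\Lambda n.
\]
Integrating~\eqref{eq:key} gives $2\zeta\le12\bar\rho^2\Lambda n/(\kappa\zeta^2\sqrt p)$. That is,
\[
\Lambda^2\le\frac{3072\,\bar\rho^2n}{(1-\gamma)^3\kappa\sqrt p}.
\]
Since $3072<56^2$, this proves~\eqref{eq:sqrt}.

If $\eps=0$, then $\ip{v_i}{h_i}=0$, so $|W|$ is constant. In general, \eqref{eq:energy} and H\"older's inequality give $|W|^2\le|W(0)|^2+Cn\eps^{1/3}\Lambda^{4/3}$ on $[0,t]$. Inserting the resulting $\bar\rho$ into our bound on $\Lambda$ yields
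\[
\Lambda^2\le Cn+Cn^2\eps^{1/3}\Lambda^{4/3}.
\]
One of the two terms is at least $\Lambda^2/2$, and~\eqref{eq:poly} follows.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The dataset has four inputs and a mirror copy of each. Inputs 3 and 4 form an oscillator, which we call the \emph{clock}. It drives inputs 1 and 2, the \emph{pump}, around a small loop. The mirror copies keep the direction of $w$ fixed. We take $\lambda=0$ until the last step.

\textbf{Step 1: the dataset.} If $w$ and the columns of $W$ start in a plane of $H$, they stay in it. So we take $H=\R^2$ and $e=(1,0)$. Let $x_j^\pm$ ($j=1,\dots,4$), $\chi_1$ and $\chi_2$ be unit vectors in $\R^{10}$. They are pairwise orthogonal, except that
\[
\ip{x_1^+}{x_2^+}=\ip{x_1^-}{x_2^-}=k:=\tfrac12 .
\]
The training inputs are the eight vectors $x_j^\pm$, with equal frequencies. Thus $\kappa=(1-k)/8=1/16$. We use parameters of the form
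\begin{equation}\label{eq:sym}
w=re,\qquad Wx_j^\pm=\rho_j(\cos\alpha_j,\pm\sin\alpha_j),\qquad W\chi_1=(1,0),\qquad W\chi_2=(0,1),
\end{equation}
with $\alpha_j\in(0,\pi)$. Write $h_j=Wx_j^+$, $g_j=\cos\alpha_j$ and $a_j=\rho_jg_j$.

Let $f(z)=\gamma z/\sqrt{1+z^2}$. For any coefficients $\beta_j$, the state
\[
\textstyle\beta_0\chi_1+\chi_2+\frac12\sum_j\beta_j(x_j^++x_j^-)
\]
has discounted value $rf(\beta_0+\sum_j\beta_ja_j)$. We give $x_j^+$ and $x_j^-$ the same next state, chosen so that $(\cT Q)_j=ru_j$ with
\begin{align*}
u_1&=f\big(c_1+\eta a_3/f'(c_1)\big), & u_3&=f\big(2(a_3-a_4)\big),\\
u_2&=f\big(c_2+\eta a_3/f'(c_2)-\mu(a_1+\tfrac35)\big), & u_4&=f\big(2(a_3+a_4)\big).
\end{align*}
Here $f(c_1)=-3/5$ and $f(c_2)=4/5$, which is possible because $\gamma>4/5$. The small constants $\mu,\eta>0$ are fixed in Step 6.

\textbf{Step 2: the reduced equations.} Mirror copies have equal TD errors, and the gradient of $W$ vanishes on $\chi_1$ and $\chi_2$. So the flow preserves the form~\eqref{eq:sym}. Put
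\[
\omega_j=\frac{y_j}{r}-g_j,\qquad \pi_j=-\frac{\omega_j\sin\alpha_j}{\rho_j},\qquad \phi_j^\perp=(-\sin\alpha_j,\cos\alpha_j).
\]
Then $v_j=r^2\pi_j\phi_j^\perp$. Define \emph{fast time} by $d\tau=r^2dt/8$. From now on a prime denotes $d/d\tau$. The flow becomes
\begin{equation}\label{eq:reduced}
h_1'=\pi_1\phi_1^\perp+k\pi_2\phi_2^\perp,\qquad h_2'=k\pi_1\phi_1^\perp+\pi_2\phi_2^\perp,\qquad (r^2)'=4\sum_{j=1}^4\omega_jg_j,
\end{equation}
together with $h_j'=\pi_j\phi_j^\perp$ for $j=3,4$. The norms $\rho_3,\rho_4$ are constant, and we set them to $1$. So $a_j=g_j$ and $g_j'=(1-g_j^2)\omega_j$ for $j=3,4$.

Define $\Pi$ by $\Pi(0)=0$ and
\[
\Pi'=\omega_1g_1+\omega_2g_2=-\pi_1\rho_1\cot\alpha_1-\pi_2\rho_2\cot\alpha_2 .
\]
Differentiation shows that
\begin{equation}\label{eq:cons}
\tfrac14r^2-\Pi+\tfrac12\log(1-g_3^2)+\tfrac12\log(1-g_4^2)\quad\text{is constant.}
\end{equation}
It therefore suffices to make $\Pi$ grow while $g_3,g_4$ stay away from $\pm1$.

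\textbf{Step 3: the clock never stops.} Write $\mathbf g=(g_3,g_4)$, $U(\mathbf g)=(u_3,u_4)$ and $\xi=g_3$.

The only fixed point of $U$ is $0$. Indeed, $f$ is odd and strictly increasing. At a fixed point, the difference of the two equations shows that $g_4-g_3$ has the sign of $g_4$. Their sum shows that $g_3+g_4$ has the sign of $g_3$. The equations themselves show that $g_3$ has the sign of $g_3-g_4$, and $g_4$ has the sign of $g_3+g_4$. So $g_3$ and $g_4$ have both equal and opposite signs, and hence vanish.

The map $U$ vanishes only at $0$, takes values in $(-\gamma,\gamma)^2$, and has derivative $2\gamma\big(\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\big)$ at $0$. Hence $|U(\mathbf g)|\ge2|\mathbf g|$ near $0$. Under (N), $\frac12(|\mathbf g|^2)'=(2\gamma-1)|\mathbf g|^2+O(|\mathbf g|^4)$. So for small $c_0>0$, the compact set
\[
\cK=\{\mathbf g\in[-\gamma,\gamma]^2:\ |\mathbf g|\ge c_0\}
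\]
is forward invariant under (N), and $U$ maps it into its interior. We record two facts.
\begin{itemize}
\item[(C1)] Under (N), $\xi$ is not constant on any time interval while $\mathbf g\in\cK$. Otherwise $g_3=f(2(g_3-g_4))$ would make $g_4$ constant too, giving a fixed point in $\cK$.
\item[(C2)] Let $\xi_n$ be the first coordinate of $U^n(\mathbf g)$. Then $|\xi_1-\xi_0|+|\xi_2-\xi_1|\ge c>0$ on $\cK$. Indeed, if this sum vanished, $\mathbf g$ and $U(\mathbf g)$ would have the same $g_3$ and the same $g_3-g_4$, giving a fixed point. Compactness gives the uniform bound.
\end{itemize}

\textbf{Step 4: loops of the pump increase $\Pi$.} By~\eqref{eq:reduced}, the quantity $|h_1|^2+|h_2|^2-2k\ip{h_1}{h_2}$ is conserved. We work on its three-dimensional level set through the \emph{base point}
\[
\rho_1=\rho_2=1,\qquad g_1=-\tfrac35,\qquad g_2=\tfrac45 .
\]
There $\Delta:=\alpha_1-\alpha_2$ equals $\pi/2$. Near the base point, we use the coordinates
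\[
z_1=g_1+\tfrac35,\qquad z_2=g_2-f\big(c_2-\mu(a_1+\tfrac35)\big),\qquad q=\rho_1-1 .
\]
Everything in this step depends smoothly on $\mu$, including at $\mu=0$.

Whatever the targets are, $(h_1,h_2,\Pi)'=\pi_1E_1+\pi_2E_2$, where
\[
E_1=(\phi_1^\perp,\ k\phi_1^\perp,\ -\rho_1\cot\alpha_1),\qquad E_2=(k\phi_2^\perp,\ \phi_2^\perp,\ -\rho_2\cot\alpha_2).
\]
These fields act on the polar coordinates by
\begin{align*}
E_1(\alpha_1,\alpha_2,\rho_1,\rho_2)&=(1/\rho_1,\ k\cos\Delta/\rho_2,\ 0,\ -k\sin\Delta),\\
E_2(\alpha_1,\alpha_2,\rho_1,\rho_2)&=(k\cos\Delta/\rho_1,\ 1/\rho_2,\ k\sin\Delta,\ 0).
\end{align*}
Since $d\phi_j^\perp/d\alpha_j=-\phi_j$, the bracket $[E_1,E_2]=E_1E_2-E_2E_1$ is given by
\begin{align}
[E_1,E_2](h_1,h_2)&=k\cos\Delta\cdot F,\qquad F=\Big(\frac{\phi_1}{\rho_1}-\frac{k\phi_2}{\rho_2},\ \frac{k\phi_1}{\rho_1}-\frac{\phi_2}{\rho_2}\Big),\label{eq:br1}\\
[E_1,E_2]\,\Pi&=k\sin\Delta\,(\cot\alpha_1+\cot\alpha_2)+k\cos\Delta\,(\csc^2\alpha_2-\csc^2\alpha_1).\label{eq:br2}
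\end{align}
The field $F$ is tangent to the level set.

At the base point with $\mu=0$, the matrix $(E_iz_j)$ is $\operatorname{diag}(-4/5,-3/5)$, so its determinant is positive. Nearby, $E_1,E_2$ therefore span the same planes as fields of the form
\[
D_j=\partial_{z_j}+A_j(z,q)\,\partial_q+P_j(z,q)\,\partial_\Pi .
\]
Write $[D_1,D_2]=\mathfrak a\,\partial_q+\mathfrak b\,\partial_\Pi$. Modulo the span of $E_1,E_2$, we have $[E_1,E_2]=\det(E_iz_j)\,[D_1,D_2]$. This determines the signs of $\mathfrak b$ and $\mathfrak a$.
\begin{itemize}
\item At the base point, \eqref{eq:br1} vanishes and \eqref{eq:br2} equals $k(\frac43-\frac34)>0$. So $\mathfrak b>0$ nearby.
\item At the base point, $F\alpha_1=F\alpha_2=k$ and $F\rho_1=1$. So $F-kE_1-kE_2$ fixes both angles and changes $q$ at rate $1-k^2$. Hence the form $dq-A_1dz_1-A_2dz_2$, which annihilates $E_1$ and $E_2$, is positive on $F$ nearby. By~\eqref{eq:br1}, $\mathfrak a$ has the sign of $\cos\Delta$.
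\end{itemize}
On the curve $z=0$ we have $g_1=-3/5$ and $g_2=f(c_2+3\mu q/5)$. So for $\mu>0$, $\cos\Delta$ has the sign of $-q$ there. Thus there are $q_0,\mu_0,c>0$ such that
\begin{equation}\label{eq:signs}
\mathfrak b(0,q)\ge c,\qquad q\,\mathfrak a(0,q)<0\ \text{ if }q\ne0,\qquad\text{for }|q|\le3q_0,\ 0<\mu\le\mu_0 .
\end{equation}

A path in the $z$-plane lifts to a curve tangent to $D_1,D_2$. Consider a closed path from $0$ to $0$, of length $O(\eta)$ and signed area $\cA=\frac12\int(z_1dz_2-z_2dz_1)$. Its lift starting at $(0,q,\Pi)$ changes the last two coordinates by
\begin{equation}\label{eq:area}
\mathfrak a(0,q)\,\cA+O(\eta^3)\qquad\text{and}\qquad \mathfrak b(0,q)\,\cA+O(\eta^3).
\end{equation}
To see this, expand $A_j=A_j(0,q)+\sum_i(D_iA_j)(0,q)z_i+O(\eta^2)$ along the lift and integrate $dq=\sum_jA_jdz_j$. The same computation applies to $\Pi$.

For a general point $(z,q,\Pi)$, let $(0,\tilde q,\tilde\Pi)$ be the end of the lift of the straight segment from $z$ to $0$. Then $\tilde q-q$ and $\tilde\Pi-\Pi$ are $O(|z|)$. Radial segments contribute nothing to $\cA$. So~\eqref{eq:area}, evaluated at $\tilde q$, gives the changes of $\tilde q$ and $\tilde\Pi$ along any piece of trajectory on which $|z|$ and the length of the $z$-path are $O(\eta)$.

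\textbf{Step 5: the clock produces positive area.} From~\eqref{eq:reduced}, the pump satisfies $(g_1,g_2)'=\Gamma\,(\omega_1,\omega_2)$, where
\[
\Gamma_{jj}=\frac{\sin^2\alpha_j}{\rho_j^2},\qquad \Gamma_{12}=\Gamma_{21}=\frac{k\cos\Delta\,\sin\alpha_1\sin\alpha_2}{\rho_1\rho_2}.
\]
When $(g_1,g_2)=(-\frac35,\frac45)$, this matrix is diagonal with entries
\[
\nu_1=\frac{16}{25(1+q)^2},\qquad \nu_2=\frac{9}{25(2-(1+q)^2)}.
\]
Shrink $q_0$ so that $\nu_1>\nu_2>0$ for $|q|\le3q_0$. In general,
\begin{equation}\label{eq:lin}
z'=\big(\operatorname{diag}(\nu_1,\nu_2)+O(|z|+\mu)\big)(\omega_1,\omega_2),\qquad
u_j-g_j=\eta\xi-z_j+O(\eta^2+\eta\mu)\quad(j=1,2),
\end{equation}
and $q'=O(|\omega_1|+|\omega_2|)$.

A \emph{window} is an interval of fast length $J$ under (N), or $J$ consecutive periods under (P).

\emph{Claim.} There are an integer $J$ and a constant $C$ such that the following holds for all small $\mu$ and $\eta$, and some $r_*=r_*(\eta,T)$. Suppose a window starts with $r\ge r_*$, $\|z\|_\infty\le2\eta$, $|q|\le2q_0$ and $\mathbf g\in\cK$. Then it ends with $\|z\|_\infty\le2\eta$ and $\mathbf g\in\cK$. Its $z$-path has length at most $C\eta$ and area $\cA\ge\eta^2$, and $\|\mathbf g\|_\infty\le(1+\gamma)/2$ throughout.

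We compare $z/\eta$ with the solution of
\begin{equation}\label{eq:filter}
X_j'=\nu_j(\xi-X_j),\qquad X(0)=z(0)/\eta,
\end{equation}
where $\nu_j$ is frozen at the start of the window. Under (N), $\xi$ is the clock signal. Under (P), $X$ is the concatenation of $J$ complete relaxations, each over $\tau\in[0,\infty)$, with the constant inputs $\xi_0,\dots,\xi_{J-1}$ of (C2). In both cases $|\xi|\le1$. So $\|X\|_\infty\le2$ throughout, and $\|X\|_\infty\le3/2$ at the end if $J$ is large.

Put $d=X_1-X_2$. Eliminating $\xi$ from~\eqref{eq:filter} gives $X_2'=\frac{\nu_1\nu_2}{\nu_1-\nu_2}(d+d'/\nu_1)$. Also $\frac12(X_1X_2'-X_2X_1')=X_2'd-\frac12(X_2d)'$. The area of $X$ is therefore
\[
\frac{\nu_1\nu_2}{\nu_1-\nu_2}\int d^2\,d\tau+O(1),
\]
with the $O(1)$ independent of $J$.

Under (N), if $d$ vanished on a unit interval, then $\nu_1\ne\nu_2$ would force $X_1=X_2=\xi$, and hence $\xi$ would be constant. This contradicts (C1). By compactness, $\int d^2\ge c$ on each unit interval. Under (P), relaxation number $n\ge1$ has $d=(\xi_n-\xi_{n-1})(e^{-\nu_2\tau}-e^{-\nu_1\tau})$. By (C2), $\int d^2\ge c(J-2)$. We fix $J$ so large that the area of $X$ is at least $2$ in both cases.

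It remains to show that $z'/\eta$ is close to $X'$ in $L^1$, which controls the end point, the length and the area. Under (N) we have $\omega_j=u_j-g_j$. So~\eqref{eq:lin} and Gr\"onwall's inequality give an error $O(\eta+\mu)$ on the window.

Under (P), consider one period, starting with $r=\hat r$. During it $\omega_j=\hat ru_j/r-g_j$, with $u$ fixed. By~\eqref{eq:reduced}, $r'/r=O(|\omega|/r^2)$. Hence
\[
\omega'=-\operatorname{diag}\big(\Gamma,\,1-g_3^2,\,1-g_4^2\big)\,\omega+O(|\omega|/\hat r^2)
\]
as long as $r\ge\hat r/2$, $\|\mathbf g\|_\infty\le(1+\gamma)/2$, and the pump stays in our chart. The block diagonal matrix is uniformly positive definite there. For large $\hat r\ge1/\eta$, this gives the following in turn.
\begin{itemize}
\item $|\omega|\le Ce^{-c\tau}$, and so $r^2=\hat r^2+O(1)$.
\item Each clock coordinate moves toward $u_j+O(\hat r^{-2})$, and so $\|\mathbf g\|_\infty\le\gamma+O(\hat r^{-2})$.
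\item $|\omega_1|+|\omega_2|\le C(\eta+\hat r^{-2})e^{-c\tau}$, with a smaller $c$, and so the pump moves by $O(\eta)$.
\end{itemize}
The three conditions therefore persist for the whole period, and $\Gamma=\operatorname{diag}(\nu_1,\nu_2)+O(\eta+\mu)$. Duhamel's formula and~\eqref{eq:lin} give
\[
z_j'/\eta=\nu_j\big(\xi(0)-z_j(0)/\eta\big)e^{-\nu_j\tau}+O\big((\eta+\mu)e^{-c\tau}\big),
\]
with $\tau$ measured from the start of the period. The period has fast length at least $T\hat r^2/32$. So as $\hat r\to\infty$, the omitted tail of the relaxation vanishes and the clock ends at $U(\mathbf g)+o(1)$, which lies in $\cK$. Repeating this for $J$ periods proves the claim.

\textbf{Step 6: iteration.} Fix $\mu>0$ small enough for~\eqref{eq:signs} and the claim. Then $|\mathfrak a(0,q)|$ is bounded below on $q_0/2\le|q|\le q_0$. On each window covered by the claim, $\eta^2\le\cA\le C\eta^2$. By~\eqref{eq:signs} and~\eqref{eq:area}, we can fix $\eta$ so small that over any such window starting with $|\tilde q|\le q_0$:
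\begin{itemize}
\item $\tilde q$ changes by less than $q_0/2$, and $|\tilde q|$ decreases if it started at $q_0/2$ or more;
\item $\tilde\Pi$ increases by at least $c\eta^2$.
\end{itemize}
We choose $\mu$ and $\eta$ small enough for both rules. They do not depend on $T$.

Start at the base point, with $\mathbf g\in\cK$ and $r(0)$ large. The conditions $|\tilde q|\le q_0$, $\|z\|_\infty\le2\eta$ and $\mathbf g\in\cK$ pass from each window to the next. By~\eqref{eq:cons},
\begin{equation}\label{eq:gain}
r^2\ge r(0)^2-C+c\eta^2\cdot(\text{number of completed windows}).
\end{equation}
For large $r(0)$, this also keeps $r\ge r_*$, which closes the induction. Moreover $g_2$ stays close to $4/5$, so $Q(x_2^+)\ge r/2$.

Under (P), each window lasts a time $JT$, and~\eqref{eq:gain} gives part (i).

Under (N), \eqref{eq:gain} gives $r^2\ge1+c'\tau$ for some $c'>0$. Since $d\tau/dt=r^2/8$, it follows that $r^2\ge1+c'\tau\ge e^{c't/8}$. Also $|\dot r|\le2r$, so $\tau$ is finite at every finite $t$ and the solution is global. This is part (ii) for $\lambda=0$. Finally, the rewards are zero and $\eps=0$, so the vector field under (N) is positively homogeneous of degree one in $(w,W)$. Multiplying our solution by $e^{-\lambda t}$ therefore gives the solution with weight decay $\lambda$.\qed

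\subsection{Proof of Theorem~\ref{thm:decay}}

Here $C$ depends only on $R,\gamma,B,\kappa,\lambda,T$. We use the following fact twice. If a nonnegative function $\varphi$ has integral at most $A$ on every interval of length at most $T$, then
\[
\int_{t_0}^te^{-2\lambda(t-t')}\varphi(t')\,dt'\le \frac{A}{1-e^{-2\lambda T}}.
\]

Let $[t_0,t]$ be $\Lambda$-tame. By~\eqref{eq:energy} and H\"older's inequality,
\begin{equation}\label{eq:Wbound}
|W(t)|^2\le e^{-2\lambda(t-t_0)}|W(t_0)|^2+C\eps^{1/3}\Lambda^{4/3}.
\end{equation}
Put $Z=(S-R-\gamma\Lambda)_+^2$. Lemma~\ref{lem:overshoot}, with $Y=R+\gamma\Lambda$, gives $\dot Z\le2\rho|G|/\sqrt\kappa-2\lambda Z$. By~\eqref{eq:energy} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Zbound}
Z(t)\le e^{-2\lambda(t-t_0)}Z(t_0)+C\Lambda\sup_{[t_0,t]}\rho .
\end{equation}

\textbf{Boundedness.} Let $t$ be a time at which $S(t)=\sup_{[0,t]}S=:\Lambda>V$. By (T1), the interval $[0,t]$ is $\Lambda$-tame. Also $Z(t)=(1-\gamma)^2(\Lambda-V)^2$. So~\eqref{eq:Wbound} and~\eqref{eq:Zbound} give
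\[
(1-\gamma)^2(\Lambda-V)^2\le S(0)^2+C\Lambda\big(1+|W(0)|+\Lambda^{2/3}\big).
\]
The right side is $o(\Lambda^2)$, so $\Lambda$ is bounded independently of $t$. Thus $S$ is bounded, and by~\eqref{eq:Wbound} so is $W$.

\textbf{The limit.} Let $\Lambda_\infty=\max\{V,\limsup S\}$ and take $\Lambda>\Lambda_\infty$. By (T2), the estimates hold for all large $t_0$. From~\eqref{eq:Wbound} and $\eps\le1$,
\[
\limsup\rho\le C\eps^{1/6}(1+\Lambda^{2/3}).
\]
In~\eqref{eq:Zbound}, let $t\to\infty$, then $t_0\to\infty$, and then $\Lambda\downarrow\Lambda_\infty$. This gives
\[
(1-\gamma)^2(\Lambda_\infty-V)^2\le C\eps^{1/6}\Lambda_\infty\big(1+\Lambda_\infty^{2/3}\big).
\]
It follows first that $\Lambda_\infty\le C$, and then that $\Lambda_\infty\le V+C\eps^{1/12}$. This proves~\eqref{eq:range}. It also gives $\limsup|W|\le C$ and $\limsup\rho^2\le C\eps^{1/3}$.

Finally, $|\delta_i|(r-|Q_i-b|)\le|\delta_i|r(1-g_i^2)\le\rho|v_i|$ by Lemma~\ref{lem:geom}. By~\eqref{eq:rank}, the integrand in~\eqref{eq:fit} is at most $\rho^2|G|^2/\kappa$. Now~\eqref{eq:energy} gives~\eqref{eq:fit}.\qed

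\section{More Deductions}

\subsection{Parameter EMA and Finite Steps}

\begin{proof}[Proof of Corollary~\ref{cor:practice}]
(i) Take $T=1$. The proof of Theorem~\ref{thm:decay} uses the target rule only through (T1) and (T2). It gives a bound $|W|\le W_*$ for as long as (T1) holds, and $W_*$ does not depend on $\beta$. Choose $\beta$ with
\[
\beta\big(1+B(W_*+1)/\sqrt\eps\big)\le1 .
\]
Suppose $|W|\le W_*+1$ on $[0,t]$, and let $\Lambda=\max\{V,\sup_{[0,t]}S\}$. By convexity, $|\bar w|+|\bar b|\le\Lambda$ and $|\bar W|\le W_*+1$. So $\|y\|_\infty\le R+\gamma\Lambda$. Since $N$ is $\eps^{-1/2}$-Lipschitz,
\[
\|\dot y\|_\infty\le2\beta\Lambda\big(1+B(W_*+1)/\sqrt\eps\big)\le2\Lambda .
\]
Thus (T1) holds and $|W|\le W_*$. By continuity this remains true for all time. If $\Lambda>\max\{V,\limsup S\}$, then eventually $S\le\Lambda$ and $|\bar w|+|\bar b|\le\Lambda$, and the same estimate gives (T2).

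(ii) Let $\Phi$ map the parameters at the start of a period of the flow to those at its end. It is continuous. The corresponding map $\Phi_J$ for gradient descent is an Euler approximation, so $\Phi_J\to\Phi$ locally uniformly.

The asymptotic bounds on $S$ and $|W|$ do not depend on the initialization. So there is a closed ball containing $\theta(0)$ whose interior is eventually entered by every orbit of $\Phi$. Cover this ball by finitely many compact neighborhoods, each mapped into its interior by some positive power of $\Phi$. For large $J$, the same powers of $\Phi_J$ also map them into the ball. The iterates therefore return to the ball after a bounded number of periods, and they stay bounded in between.
\end{proof}

\subsection{A Frozen Kernel Misses the Effect}

For a single transition $x\to x'$, the SEEM of~\cite{yue} is $\gamma k_{\rm NTK}(x',x)-k_{\rm NTK}(x,x)$, where $k_{\rm NTK}(x',x)=\ip{\nabla_\theta Q(x')}{\nabla_\theta Q(x)}$.

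\begin{proposition}\label{prop:seem}
Let $\eps=\lambda=0$. For every $\gamma\in(0,1)$ and $\Sigma>0$, there are a one-transition dataset and an initialization with SEEM equal to $\Sigma$ such that, under (P) with any period:
\begin{itemize}
\item the critic linearized at initialization diverges exponentially;
\item the actual critic satisfies $r(t)\le56(1-\gamma)^{-3/2}\lceil t/T\rceil^{1/2}$ for all $t>0$.
\end{itemize}
\end{proposition}

\begin{proof}
Take the identity trunk, $H=\R^2$, no bias, one action and reward $1$. Let $x,\chi$ be orthonormal, and let $x'=cx+\chi$, where $\gamma(1+c)-2=\Sigma$. Note that $c>1$. Start from $w=(1,0)$, $Wx=(0,1)$ and $W\chi=(0,1-c)$. Both inputs then have pre-activation $(0,1)$ and value $0$. We find $k_{\rm NTK}(x,x)=2$ and $k_{\rm NTK}(x',x)=1+c$, so SEEM equals $\Sigma$.

The linearized critic has $Q(x')=\frac{1+c}{2}Q(x)$ at all times. Its values $Q_n$ at $x$ at the update times obey
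\[
Q_{n+1}=Q_n+(1-e^{-2T})\big(1+\tfrac12\Sigma Q_n\big),
\]
so they grow exponentially.

For the actual critic, $|Wx|=1$ and $W\chi$ are constant. Hence $|Wx'|\ge1$, and the flow is global. Theorem~\ref{thm:upper} applies with $\kappa=p=\bar\rho=1$.
\end{proof}

\subsection{A ReLU after LayerNorm Breaks the Guarantee}

\begin{proposition}\label{prop:relu}
Let $Q(x)=\ip{w}{\operatorname{ReLU}(N(PWx))}$, where $\eps=0$ and $P$ centers vectors in $\R^m$. For every $\gamma\in(0,1)$, there are a width $m$, a zero-reward dataset with orthonormal inputs, and an initialization with the following property. Under (P), $Q$ diverges exponentially for every period $T$ and all small $\lambda\ge0$.
\end{proposition}

\begin{proof}
Choose $M$ with $\gamma\sqrt{M/2}>1$, and let $m=2M$. Take one action and orthonormal inputs $x_1,\dots,x_M$, all with next state $x'=\sum_ix_i$. Let $e_i$ be the coordinate vectors of $\R^m$. Start from $Wx_i=Pe_i$ and $w=z\sum_{i\le M}e_i$, with $z>0$.

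Only unit $i$ is active at $x_i$, and $Q(x_i)=cz$ with $c=\sqrt{1-1/m}$. The gradient with respect to $Wx_i$ is a multiple of $(I-\phi_i\phi_i^\top)Pe_i$, which is zero because $\phi_i$ is parallel to $Pe_i$. So $W$ changes only by a positive scalar factor, the features are constant, and $w$ keeps its form. Also $Q(x')=z\sqrt{M/2}$. Hence during period $n$,
\[
\dot z=\frac{\gamma c\sqrt{M/2}}{M}\,z(nT)-\Big(\frac{c^2}{M}+\lambda\Big)z .
\]
For small $\lambda$ we have $\gamma c\sqrt{M/2}>c^2+M\lambda$. Each period then multiplies $z$ by the same factor, which is greater than $1$.
\end{proof}

\end{document}
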